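# Second Order Bounds for the Majority Vote over Sample Splits

Claude

*Autonomous unpublished manuscript*

## Abstract

A test based on sample splitting is often repeated over many random splits, and the hypothesis is rejected when most splits reject. Markov's inequality bounds the size of such a vote of level $\alpha$ tests by $2\alpha$, which is why the median p-value is doubled. We show that for held-out z-tests at small levels no learning algorithm can force this factor. If a fraction $p$ of the data is used for training and a split rejects above a threshold $t$, then the worst-case asymptotic size of the vote is the normal tail at $t+2\sqrt p\,\Phi^{-1}(3/4)+o(1)$ as $t\to\infty$. The upper bound comes from an analysis of pairs of splits that reject together, and it needs no stability assumption on the learner. An explicit learner gives the matching lower bound.

## 1 Introduction

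Sample splitting makes it possible to test a hypothesis suggested by the data (Cox, 1975). One part of the sample is used to learn a score function, and the other to compute a z-score. The z-score is asymptotically normal however complicated the learner is. This principle underlies recent tests of variable significance (Lundborg et al., 2024), high-dimensional means (Kim and Ramdas, 2024), and treatment effect heterogeneity (Chernozhukov et al., 2025).

Since the outcome depends on the split, Meinshausen et al. (2009) proposed to split many times and report twice the median p-value, or the $\gamma$-quantile divided by $\gamma$. The correction goes back to Rüger (1978) and follows from Markov's inequality; see also DiCiccio et al. (2020). We call it the *first order bound*. It is tight for arbitrarily dependent p-values, and exchangeability does not help symmetric combination rules (Choi and Kim, 2023; Gasparin et al., 2025).

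In practice the correction is very conservative (Guo and Shah, 2025), but the known ways of removing it need additional assumptions. Van de Wiel et al. (2009) assume joint normality across splits. Chernozhukov et al. (2025) impose a concentration condition. Guo and Shah (2025) calibrate by subsampling and require the aggregated statistic to have a limit law. An arbitrary learner need not satisfy any of these. To our knowledge it has remained open whether actual random splitting can force the factor 2, and what the worst-case size is if it cannot.

We answer both questions at small levels. Our starting point is the second order analysis of weighted majority vote by Masegosa et al. (2020). They replace the factor 2 bound for an ensemble of classifiers by a bound on the probability that two members err together, the *tandem loss*, which they evaluate on the overlap of the two validation sets. We treat splits as voters and false rejections as errors. The overlap of two test sets then shows that splits that reject together must have learned almost the same score. The randomness of the split along this common score limits how many splits can reject at once.

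As a result, for each training fraction the uncorrected vote is valid at all sufficiently small levels, for any number of splits. For the vote over all half splits, the best critical value that works for every learner lies $0.954+o(1)$ below that of a single split. A restriction on the level is unavoidable: at any fixed level the factor 2 returns as the training fraction tends to zero.

## 2 General problem setup

**Split tests** Let $S=(Z_1,\dots,Z_n)$ be an i.i.d. sample from a distribution $P$ on $\mathcal Z$. Fix $p\in(0,1)$ and let $q=1-p$. A *split* is a uniformly random set $I\subset[n]$ of $\lfloor pn\rfloor$ training indices. The learner receives the training points in random order and returns a *score* $u:\mathcal Z\to[-K,K]$ with
$$\int u\,dP=0,\qquad \|u\|^2=\int u^2\,dP=1 .$$
The first condition is the null hypothesis and the second is a normalization. The learner is otherwise an arbitrary measurable rule. We write $\omega$ for its independent random seed, which includes the order. The test statistic is
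$$T=\frac1{\sqrt{n-|I|}}\sum_{i\notin I}u(Z_i).$$
Let $\bar\Phi=1-\Phi$ be the standard normal tail. A one-sided test rejects if $T\ge t$ and has level $\alpha=\bar\Phi(t)$. A two-sided test rejects if $|T|\ge t$ and has level $\alpha=2\bar\Phi(t)$. Unless stated otherwise, the results apply to both.

**Majority vote** The *vote share* $V_t(S)$ is the conditional probability, given $S$, that a random split rejects. It is a symmetric function of the sample. The $\gamma$-vote rejects if $V_t\ge\gamma$, and $\gamma=1/2$ corresponds to the median p-value. The worst-case asymptotic size of the $\gamma$-vote is
$$R_\gamma(t)=\sup_K\ \limsup_{n\to\infty}\ \sup_{\mathcal Z,\,P,\,\text{learner}}\mathbb P(V_t\ge\gamma).$$
We write $o_n(1)$ for a term that vanishes as $n\to\infty$ with the other parameters fixed, uniformly over distributions and learners.

**Theorem 1 (First Order Bound; Rüger, 1978; Meinshausen et al., 2009).** $R_\gamma(t)\le\alpha/\gamma$.

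*Proof.* The Berry–Esseen theorem, applied conditionally on the training data and the seed, gives $\mathbb E[V_t]=\alpha+o_n(1)$. Apply Markov's inequality. ∎

**Other statistics** If $\tilde T$ is another split statistic, with vote share $\tilde V$, then Markov's inequality gives
$$\mathbb P(V_t\ge\gamma)\le\mathbb P(\tilde V_{t-\varepsilon}\ge\gamma-\varepsilon)+\varepsilon^{-1}\mathbb P(|T-\tilde T|>\varepsilon),\tag{1}$$
and the same holds with the two statistics exchanged. Our upper bounds therefore extend to statistics that differ from $T$ by $o_P(1)$, such as studentized ones. Since the bounds are uniform in $K$, truncation extends them to scores with uniformly bounded third moments.

## 3 New second order bounds for the vote

Consider two independent splits of the same sample, with scores $u,u'$ and statistics $T,T'$. The probability that both reject is $\mathbb E[V_t^2]$, the analogue of the expected tandem loss. The following lemma shows that disagreement between the scores makes a joint rejection exponentially less likely.

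**Lemma 2 (Tandem Bound).** For $t>0$ and $\Delta\in[0,4]$,
$$\mathbb P\big(T\ge t,\ T'\ge t,\ \|u-u'\|^2\ge\Delta\big)\le\exp\Big(-\frac{t^2}2-\frac{q\Delta t^2}8\Big)+o_n(1).$$

We prove the lemma in Appendix A. It is the first step towards our main result. Let $z_\gamma=\Phi^{-1}\big(\frac{1+\gamma}2\big)$, so that $[-z_\gamma,z_\gamma]$ has normal measure $\gamma$.

**Theorem 3 (Worst-Case Size of the Vote).** For all $p,\gamma\in(0,1)$, as $t\to\infty$,
$$\ln R_\gamma(t)=-\frac{t^2}2-\big(2\sqrt p\,z_\gamma+o(1)\big)t .$$
Equivalently, $R_\gamma(t)=\bar\Phi\big(t+2\sqrt p\,z_\gamma+o(1)\big)$.

Section 4 proves the upper bound and Section 5 the lower bound. For $p=\gamma=1/2$ the shift is $\sqrt2\,\Phi^{-1}(3/4)\approx0.954$.

### 3.1 A bound for any number of splits

**Theorem 4 (No Doubling at Small Levels).** For every $p$ there is a function $\epsilon_p(\alpha)$, tending to zero with $\alpha$, with the following property. For every $B\ge2$, the test that rejects when more than half of $B$ independent splits reject has worst-case asymptotic size at most $\epsilon_p(\alpha)\,\alpha$. In particular, there is $\alpha_0(p)>0$ such that the uncorrected vote is valid for all $B$ and all $\alpha\le\alpha_0(p)$.

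*Proof.* Let $N_B$ be the number of rejections. If $N_B>B/2$, then $N_B(N_B-1)\ge B(B-1)/4$. Also $\mathbb E[N_B(N_B-1)]=B(B-1)\mathbb E[V_t^2]$. Hence, as in the second order bound of Masegosa et al. (2020), for any $\gamma\in(0,1)$,
$$\mathbb P(N_B>B/2)\le4\,\mathbb E[V_t^2]\le4\gamma\,\mathbb E[V_t]+4\,\mathbb P(V_t\ge\gamma).$$
The asymptotic size is thus at most $4\gamma\alpha+4R_\gamma(t)$. By Theorem 3, $R_\gamma(t)=o(\alpha)$ for every fixed $\gamma$, and $\gamma$ can be taken arbitrarily small. ∎

### 3.2 Comparison with the first order bound

For a fixed score $u$, let $W=n^{-1/2}\sum_iu(Z_i)$. Its training and test z-scores can be written as
$$T^{\rm tr}=\sqrt p\,W+\sqrt q\,\xi,\qquad T^{\rm te}=\sqrt q\,W-\sqrt p\,\xi,\tag{2}$$
which defines $\xi$. (If $pn$ is not an integer, replace $p$ by $\lfloor pn\rfloor/n$.) By the central limit theorem for sampling without replacement, the conditional law of $\xi$ given $S$ converges in probability to $N(0,1)$.

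**The stable case** If the learner always returns the same score, then by (2) the one-sided majority vote has asymptotic size $\bar\Phi(t/\sqrt q)$. Its critical value could be reduced by the factor $\sqrt q$. Theorem 3 shows that a calibration valid for all learners can gain only an additive constant.

**The case of arbitrary tests** The z-score structure is essential. Let the $Z_i$ be uniform on $[0,1)$. Let a split reject if $\sum_iZ_i \bmod 1$ is at most $2\alpha$ and an independent fair coin shows heads. This test has level $\alpha$ conditionally on the training data, and its majority vote has size $2\alpha$.

**The case of a small training set** The next result shows that $\alpha_0$ must depend on $p$.

**Theorem 5.** For one-sided tests and fixed $t>0$, we have $R_{1/2}(t)\to2\alpha$ as $p\to0$.

*Proof.* Let the $Z_i$ be uniform on $\{-1,1\}$, and let $u(z)=\pm z$ according to the sign of the training sum. By (2), the limiting vote share is at least
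$$\Phi\big((\sqrt q\,|W|-t)/\sqrt p\big)-\Phi\big(-\sqrt{p/q}\,|W|\big).$$
This expression increases with $|W|$. At $|W|=w>t$ it equals $\frac12+w\sqrt{p/(2\pi)}+o(\sqrt p)$. Hence $R_{1/2}(t)\ge2\bar\Phi(w)$ for small $p$. Let $w\downarrow t$ and use Theorem 1. ∎

## 4 The upper bound

Let $A$ be the event that the vote rejects, let $a=\mathbb P(A)$, and let $H$ be the conditional probability of $A$ given the training data. For a typical rejecting split, $H$ lies roughly between $a$ and $\alpha$. By Lemma 2, rejecting splits share a score. We show that moving the split by one standard deviation along this score raises $\ln H$ by about $\sqrt p\,t$. A fraction $\gamma$ of the splits can therefore reject only if $\ln(\alpha/a)$ is at least about $2z_\gamma\sqrt p\,t$. The rest of the section makes this precise.

### 4.1 Moving a split

**Independent assignment** Put each index in a set $\tilde I$ independently with probability $p_n=p+n^{-1/3}$. With probability $1-o_n(1)$ we have $pn\le|\tilde I|\le pn+2n^{2/3}$. A new learner runs the original one on a uniformly random subset $I\subset\tilde I$ of size $\lfloor pn\rfloor$, and returns a fixed score if $\tilde I$ is too small. Its statistic $((1-p_n)n)^{-1/2}\sum_{i\notin\tilde I}u(Z_i)$ differs from $T$ by a term with conditional mean zero and variance $o_n(1)$.

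By (1) and the continuity of $z_\gamma$ in $\gamma$, it suffices to prove the upper bound for such splits. In this section and in Appendices B and C, the symbols $p,q$ stand for $p_n,1-p_n$, indices are assigned independently, and
$$m=qn,\qquad T=m^{-1/2}\sum_{i\notin I}u(Z_i).$$
The proof of Lemma 2 covers these splits too. Call a split *balanced* if its number of test points is within $n^{3/4}$ of $m$. This has probability $1-o_n(1)$.

**Tilting the test data** Let $A\subset\mathcal Z^n$ be a symmetric event and let $X=(I,(Z_i)_{i\in I})$ be the training data. For a bounded function $v$ with mean zero, let $H_X(v)$ be the probability of $A$ when the coordinates in $I$ are fixed by $X$ and the others are i.i.d. from $(1+v/\sqrt m)P$. Write $H_X=H_X(0)$.

**Lemma 6.** Let $X$ be balanced, let $u$ be the score learned from $(X,\omega)$, and let $G=\mathbb P(A,\,T\ge t\mid X,\omega)$. For $\delta\ge0$, $r>1$, and any score $u'$,
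$$H_X(\delta u)\ge e^{\delta t-2\delta^2}\big(G-o_n(1)\big),\tag{3}$$
$$H_X(\delta u)\le H_X(\delta u')^{1-1/r}\exp\big(r\delta^2\|u-u'\|^2+o_n(1)\big).\tag{4}$$

The proof is in Appendix A. Inequality (4) uses the Hölder argument familiar from dimension-free Harnack inequalities (Wang, 1997).

**Tilting the split** Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, independent of everything else. For $w\in\mathbb R^n$ and $\lambda\in\mathbb R$, define
$$I_\lambda=\big\{i:\ U_i\le p+\lambda\sqrt{pq}\,w_i/\sqrt n\big\}.$$
Let $X_\lambda$ be the corresponding training data. The set $I_0$ is an ordinary split. We obtain the direction $w$ from the test points of a second, independent split $I'$ with score $u'$:
$$w_i=u'(Z_i)\,\mathbb 1[i\notin I']/q.\tag{5}$$
The next lemma, proved in Appendix B, says that the two kinds of tilting have the same effect on $H$.

**Lemma 7.** With $w$ as in (5), for fixed $\lambda>0$ and $\varepsilon>0$, uniformly over symmetric events $A$,
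$$\mathbb P\big(|H_{X_\lambda}-H_{X_0}(\lambda\sqrt p\,u')|>\varepsilon\big)=o_n(1).$$

The last lemma says that a family containing a fraction $\gamma$ of the splits cannot be thin in the direction $w$. We write $\langle w,\tilde w\rangle_n=\frac1n\sum_iw_i\tilde w_i$ and $\|w\|_n^2=\langle w,w\rangle_n$. The proof is in Appendix C.

**Lemma 8.** Let $0<\ell<2z_\gamma$. There is an integer $J=J(\ell,\gamma)$ with the following property. Along a sequence $n\to\infty$, let $\mathcal F$ be a family of subsets of $[n]$ with $\liminf\mathbb P(I_0\in\mathcal F)\ge\gamma$. Let $w$ be a random vector, independent of the $U_i$, such that

- $\|w\|_n$ is bounded by a constant, and $\max_i|w_i|/\sqrt n\to0$ uniformly;
- $\langle w,\tilde w\rangle_n\to1$ in probability, where $\tilde w$ is an independent copy of $w$.

Then $\sum_{j=1}^{2J}\mathbb P(I_0\in\mathcal F,\ I_{j\ell}\in\mathcal F)$ does not tend to zero.

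### 4.2 Proof of the upper bound in Theorem 3

It suffices to treat two-sided tests, since their vote share is larger. Let $A=\{V_t\ge\gamma\}$ and $a=\mathbb P(A)$. Suppose the bound fails. Then there is a positive constant $c$, smaller than the limit of $2\sqrt p\,z_\gamma$, and a sequence $t\to\infty$ such that for each $t$, some $K$, and arbitrarily large $n$, there are a distribution and a learner with
$$a\ge e^{-t^2/2-ct}.$$
Fix $\ell<2z_\gamma$ such that $\ell\sqrt p-c$ has a positive limit, and take $J$ from Lemma 8. Set
$$\eta=e^{-t^{3/4}},\qquad b=e^{-t^2/2}/\eta .$$
For each $t$ choose $n$ so large that $K/\sqrt n\le1/t$ and all the $o_n(1)$ terms below are at most $\frac12\eta e^{-t^2/2-ct}$. Constants in $O(\cdot)$ do not depend on $t$, $K$, or $n$.

Multiply the score by an independent random sign, included in the seed. This does not change $A$, and on $A$ we have $\mathbb P(T\ge t\mid S)\ge\gamma/2$. Define
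$$\pi(I)=\mathbb P(T\ge t\mid S,I),\qquad\mathcal F=\{I:\ \pi(I)\ge1/t,\ H_X\le b\}.$$
The family $\mathcal F$ depends only on $S$.

*Step 1: $\mathcal F$ is large.* We have $\pi\le1/2$, and on $A$ we have $\mathbb E[\pi(I)\mid S]\ge\gamma/2$. Hence $\mathbb P(\pi(I)\ge1/t\mid S)\ge\gamma-2/t$ on $A$. For balanced $X$, the Berry–Esseen theorem gives $\mathbb P(T\ge t\mid X)\le e^{-t^2/2}$. Since $\mathbb E[H_X]=a$, Markov's inequality yields
$$\mathbb P\big(\pi(I)\ge1/t,\ H_X>b\big)\le t\,\mathbb P(T\ge t,\ H_X>b)\le t\big(e^{-t^2/2}a/b+o_n(1)\big)=O(t\eta a).\tag{6}$$

*Step 2: $\mathcal F$ is thin.* Fix $\lambda\in\{\ell,2\ell,\dots,2J\ell\}$ and put $\delta=\lambda\sqrt p$. Let $u,T,G$ belong to the split $I_0$ with an independent seed. Let $u',T',w$ belong to $I'$. By the definition of $G$,
$$\mathbb P(A,\ T\ge t,\ G<\eta a)=\mathbb E\big[G\,\mathbb 1[G<\eta a]\big]\le\eta a .$$
Lemma 2 gives, for large $t$,
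$$\mathbb P\big(T\ge t,\ T'\ge t,\ \|u-u'\|^2\ge t^{-1/2}\big)\le e^{-t^2/2-qt^{3/2}/8}+o_n(1)\le\eta a.\tag{7}$$
Combining these with Lemma 7, on $A\cap\{T\ge t,\,T'\ge t\}$ and outside an event of probability $O(\eta a)$, the split $I_0$ is balanced and
$$G\ge\eta a,\qquad\|u-u'\|^2<t^{-1/2},\qquad|H_{X_\lambda}-H_{X_0}(\delta u')|\le b .$$
In that case (3) gives
$$\ln H_{X_0}(\delta u)\ge-t^2/2+(\delta-c)t-O(t^{3/4}).$$
Now apply (4) with $r=t^{5/4}$. Both $t^2/r$ and $r\|u-u'\|^2$ are at most $t^{3/4}$, so
$$\ln H_{X_0}(\delta u')\ge-t^2/2+(\delta-c)t-O(t^{3/4}).$$
Since $\ln b=-t^2/2+t^{3/4}$, for large $t$ we get $H_{X_0}(\delta u')>2b$. Thus $H_{X_\lambda}>b$ and $I_\lambda\notin\mathcal F$. When $I_0\in\mathcal F$, the independent seed produces $T\ge t$ with probability at least $1/t$. Therefore
$$\mathbb P(A,\ T'\ge t,\ I_0\in\mathcal F,\ I_\lambda\in\mathcal F)\le t\,\mathbb P(A,\ T'\ge t,\ T\ge t,\ I_\lambda\in\mathcal F)=O(t\eta a).\tag{8}$$

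*Step 3: the directions agree.* Let $w,\tilde w$ be defined by (5) from independent splits $I',I''$, with scores $u',u''$ and statistics $T',T''$. Then
$$\langle w,\tilde w\rangle_n=\frac1{q^2n}\sum_{i\notin I'\cup I''}u'(Z_i)u''(Z_i).$$
The sum runs over the overlap of the two test sets, whose points are independent of both scores. By Chebyshev's inequality, with probability $1-o_n(1)$ it is within $t^{-1/2}/2$ of $\int u'u''\,dP=1-\|u'-u''\|^2/2$. Similarly, $\|w\|_n^2$ concentrates at $1/q$. Using (7), we obtain
$$\mathbb P\big(T'\ge t,\ T''\ge t,\ |\langle w,\tilde w\rangle_n-1|>t^{-1/2}\big)+\mathbb P\big(\|w\|_n^2>2/q\big)=O(\eta a).\tag{9}$$

*Step 4: fixing the sample.* Since $\mathbb P(A)=a$, there is a sample $S\in A$ for which the conditional probabilities of all the events bounded in (6), (8), and (9) sum to $O(t\eta)$. This tends to zero. Fix such a sample for each $t$.

Draw $w$ from its law given $S$, further conditioned on $T'\ge t$ and $\|w\|_n^2\le2/q$. The conditioning event has probability at least $\gamma/2-o(1)$ and is independent of the $U_i$. By Steps 1 and 3, and because $|w_i|\le K/q$, the assumptions of Lemma 8 hold. By Step 2 its conclusion fails, a contradiction. ∎

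## 5 A matching lower bound

We use the selection rule studied by Cox (1975): choose the best of $M$ coordinates on the training data and test it on the rest. We take $M$ to be just small enough that an exceptional coordinate can be identified on a fraction $\gamma$ of the splits. This trade-off resembles the dispersion term in channel coding (Polyanskiy et al., 2010).

*Proof of the lower bound in Theorem 3.* It suffices to treat one-sided tests. Fix $z>z_\gamma$ and set
$$\theta=\frac{2\Phi(z)-1-\gamma}2>0,\qquad s=\frac{t+\sqrt p\,z}{\sqrt q},\qquad x=\sqrt p\,s-\sqrt q\,z,\qquad M=\lfloor e^{x^2/2}\rfloor .$$
For large $t$ we have $0<x<s$, and $M\bar\Phi(x)\to0$ as $t\to\infty$.

Let $P$ be uniform on $\{-1,1\}^M$. The learner returns the coordinate function with the largest training sum. Let $W_j,\xi_j,T^{\rm tr}_j,T^{\rm te}_j$ be the quantities in (2) for coordinate $j$. Let $A_j$ be the event that both of the following hold:

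1. $W_j\ge s$ and $\mathbb P(|\xi_j|\le z\mid S)\ge\gamma+\theta$.
2. $\max_{l\ne j}W_l<s$ and $\mathbb P(\max_{l\ne j}T_l^{\rm tr}\ge x\mid S)\le\theta$.

If $W_j\ge s$ and $|\xi_j|\le z$, then (2) gives $T_j^{\rm tr}\ge x$ and $T_j^{\rm te}\ge t$. If, in addition, all other training z-scores are below $x$, the learner selects $j$ and the split rejects. Hence $V_t\ge\gamma$ on $A_j$.

The two conditions involve different coordinates of the data, so they are independent. The first has probability $\bar\Phi(s)-o_n(1)$. By the union bound and Markov's inequality, the second has probability at least
$$1-M\bar\Phi(s)-M\bar\Phi(x)/\theta-o_n(1),$$
which exceeds $1/2$ for large $t$ and then large $n$. The events $A_j$ are disjoint, so $R_\gamma(t)\ge M\bar\Phi(s)/2$.

Finally, $\sqrt q\,s+\sqrt p\,z=t+2\sqrt p\,z$, and hence $x^2+(t+2\sqrt p\,z)^2=s^2+z^2$. Therefore
$$\ln R_\gamma(t)\ge\frac{x^2-s^2}2-O(\ln t)=-\frac{(t+2\sqrt p\,z)^2}2-O(\ln t).$$
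Let $z\downarrow z_\gamma$. ∎

## 6 Discussion

We have determined the worst-case size of a vote over split z-tests at small levels. The first order bound has the correct leading exponent, but it overstates the size by a factor $\exp((2\sqrt p\,z_\gamma+o(1))t)$. The gain comes from the overlap of the test sets and the randomness of the split, and so it holds for every learner.

The results let $n\to\infty$ first and then $\alpha\to0$. They give no numerical value for $\alpha_0(p)$, and they do not decide whether doubling can be dropped for half splits at $\alpha=0.05$. By Theorem 5, any such fixed-level result for one-sided tests has to depend on the training fraction.

## A Proof of Lemmas 2 and 6

*Proof of Lemma 2.* Let $\sqrt m$ be the normalization of $T$, for either kind of split. For a bounded function $f$ with mean zero,
$$\int e^{f/\sqrt m}\,dP=\exp\big(\|f\|^2/(2m)+O(m^{-3/2})\big).\tag{10}$$
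Condition on the splits and the seeds, and let $D=[n]\setminus(I\cup I')$. Outside an event of probability $o_n(1)$, we have $|D|/m=q+o_n(1)$, and both $|I'\setminus I|/m$ and $|I\setminus I'|/m$ equal $p+o_n(1)$. Write $(T+T')/2=\zeta+(\beta+\beta')/2$, where
$$\zeta=\frac1{\sqrt m}\sum_{i\in D}\frac{u+u'}2(Z_i),\qquad\beta=\frac1{\sqrt m}\sum_{i\in I'\setminus I}u(Z_i),\qquad\beta'=\frac1{\sqrt m}\sum_{i\in I\setminus I'}u'(Z_i).$$

The data outside $D$ determine $u,u',\beta,\beta'$. If $\|u-u'\|^2\ge\Delta$, then $\|(u+u')/2\|^2\le1-\Delta/4$. By (10), the conditional expectation of $e^{t\zeta}$ is then at most $\exp(q(1-\Delta/4)t^2/2+o_n(1))$.

Conditioning on the corresponding training data, (10) also bounds each of $\mathbb E[e^{t\beta}]$ and $\mathbb E[e^{t\beta'}]$ by $\exp(pt^2/2+o_n(1))$. By convexity the same bound holds for $\mathbb E[e^{t(\beta+\beta')/2}]$. Thus
$$\mathbb E\Big[e^{t(T+T')/2}\,\mathbb 1[\|u-u'\|^2\ge\Delta]\Big]\le\exp\big(t^2/2-q\Delta t^2/8+o_n(1)\big).$$
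When $T,T'\ge t$, the exponential on the left is at least $e^{t^2}$. The lemma follows. ∎

*Proof of Lemma 6.* We have
$$H_X(\delta u)=\mathbb E\Big[\mathbb 1_A\prod_{i\notin I}\big(1+\delta u(Z_i)/\sqrt m\big)\ \Big|\ X,\omega\Big].$$
With conditional probability $1-o_n(1)$ we have $\sum_{i\notin I}u(Z_i)^2\le2m$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, the product is then at least $e^{\delta T-2\delta^2}$. Restricting the expectation to $\{T\ge t\}$ gives (3).

For (4), put $v=\delta u$ and $v'=\delta u'$. A Taylor expansion gives
$$\int\big(1+v/\sqrt m\big)^r\big(1+v'/\sqrt m\big)^{1-r}dP=1+\frac{r(r-1)\|v-v'\|^2}{2m}+O(m^{-3/2}).$$
There are at most $2m$ test points. Hence the likelihood ratio of the two tilted product laws has $r$-th moment at most $\exp(r^2\|v-v'\|^2+o_n(1))$ under the second law. Hölder's inequality gives (4). ∎

## B Proof of Lemma 7

We use the following fact twice. If $F$ is a symmetric $[0,1]$-valued function of $N$ i.i.d. variables, then
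$$\operatorname{Var}\big(\mathbb E[F\mid k\text{ of the variables}]\big)\le1/\lfloor N/k\rfloor.\tag{11}$$
Indeed, the centered projections onto disjoint blocks of $k$ variables are orthogonal and have equal norms, so Bessel's inequality applies.

Let $\delta=\lambda\sqrt p$ and $h=\lambda K\sqrt{p/(qn)}$. Define
$$Q=\{i\notin I':\ |U_i-p|\le h\},\qquad C=I_0\setminus Q .$$
By (5), we also have $C=I_\lambda\setminus Q$. Both $Q$ and $C$ are independent of the sample. Let $X_C$ be the data indexed by $C$, and put $k=|Q|$ and $N=n-|C|$. Outside an event of probability $o_n(1)$,
$$\frac k{2K\sqrt m}=\delta+o_n(1),\qquad\frac Nm=1+o_n(1).$$
Condition on $I'$, its seed, $Q$, $C$, and the data outside $Q$. This fixes $u'$, because $Q\cap I'=\varnothing$. The pairs $(Z_i,U_i)$ for $i\in Q$ remain i.i.d., with $Z_i\sim P$, and
$$\mathbb P(i\in I_\lambda\mid Z_i)=\frac12+\frac{u'(Z_i)}{2K}.$$
We show that both quantities in the lemma are close to $H_{X_C}(\delta u')$.

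*The variance of $H_{X_\lambda}$.* For $i\in Q$, let $X^{-i}$ be $X_\lambda$ with index $i$ removed if it is present. It does not depend on $(Z_i,U_i)$ and leaves at least $N-k$ coordinates free. By (11) with one variable, $\mathbb E[(H_{X_\lambda}-H_{X^{-i}})^2]\le1/(N-k)$. The Efron–Stein inequality gives
$$\operatorname{Var}(H_{X_\lambda})\le k/(N-k)=o_n(1).$$

*The mean of $H_{X_\lambda}$.* In computing $\mathbb E[H_{X_\lambda}]$, a coordinate $i\in Q$ is kept if $i\in I_\lambda$ and is otherwise redrawn from $P$. Its resulting law is $(1+u'/(2K))P$. Since $A$ is symmetric, we may permute the $N$ coordinates outside $C$ at random. Thus $\mathbb E[H_{X_\lambda}]$ and $H_{X_C}(\delta u')$ are the probabilities of $A$ under the following densities with respect to $P^N$:
$$f_1=\mathbb E_E\prod_{i\in E}\Big(1+\frac{u'(z_i)}{2K}\Big),\qquad f_2=\prod_{i=1}^N\Big(1+\frac{\delta u'(z_i)}{\sqrt m}\Big).$$
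Here $E$ is a uniformly random $k$-subset of $[N]$. Let $E'$ be an independent copy. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial (Hoeffding, 1963). Hence
$$\|f_1\|^2=\mathbb E\Big[\Big(1+\frac1{4K^2}\Big)^{|E\cap E'|}\Big]\le\exp\Big(\frac{k^2}{4K^2N}\Big),$$
$$\langle f_1,f_2\rangle=\Big(1+\frac\delta{2K\sqrt m}\Big)^k,\qquad\|f_2\|^2=\Big(1+\frac{\delta^2}m\Big)^N .$$
All three right-hand sides equal $e^{\delta^2}+o_n(1)$. So $\|f_1-f_2\|=o_n(1)$, and $\mathbb E[H_{X_\lambda}]=H_{X_C}(\delta u')+o_n(1)$.

*The quantity $H_{X_0}(\delta u')$.* Condition also on $I_0\cap Q$. It indexes at most $k$ points, which are i.i.d. from $P$. If they were drawn from $(1+\delta u'/\sqrt m)P$ instead, then $H_{X_0}(\delta u')$ would have mean $H_{X_C}(\delta u')$ and, by (11), variance $o_n(1)$. The two laws of these points have $\chi^2$-divergence at most $(1+\delta^2/m)^k-1=o_n(1)$, so their total variation distance vanishes. Hence $H_{X_0}(\delta u')-H_{X_C}(\delta u')$ tends to zero in probability. ∎

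## C Proof of Lemma 8

Write $z=z_\gamma$. Since $\ell<2z$, the intervals $[j\ell-z,\,j\ell+z]$, $j\in\mathbb Z$, cover the line with overlaps of positive length. We can therefore choose $J$ such that
$$\sum_{|j|\le J}\big(\Phi(j\ell+z)-\Phi(j\ell-z)\big)>1.\tag{12}$$
Suppose that the sum in the lemma tends to zero. We derive incompatible bounds on $\Sigma=\sum_{|j|\le J}\mathbb P(I_{j\ell}\in\mathcal F)$.

*An upper bound.* Fix $w$ and $-J\le j<j'\le J$, and compare the laws of $(I_{j\ell},I_{j'\ell})$ and $(I_0,I_{(j'-j)\ell})$. Both are product measures over the indices. Index $i$ has the same probability of belonging only to the first set under both laws, and likewise for the second set. Its probabilities of belonging to both sets, or to neither, are bounded away from zero and differ between the laws by $O(|w_i|/\sqrt n)$.

The likelihood ratio therefore has second moment at most $\prod_i(1+O(w_i^2/n))=O(1)$. By the Cauchy–Schwarz inequality,
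$$\mathbb P(I_{j\ell}\in\mathcal F,\ I_{j'\ell}\in\mathcal F)\le O(1)\,\mathbb P(I_0\in\mathcal F,\ I_{(j'-j)\ell}\in\mathcal F)^{1/2}\to0 .$$
Bonferroni's inequality gives $\limsup\Sigma\le1$.

*A lower bound.* We use the second moment method for mixtures of likelihood ratios (see Ingster and Suslina, 2003). Let
$$\chi_i=\frac{\mathbb 1[i\in I_0]-p}{\sqrt{pq}},\qquad L_v=\prod_i\Big(1+\frac{v_i\chi_i}{\sqrt n}\Big).$$
The law of $I_\lambda$ has density $\mathbb E_w[L_{\lambda w}]$ with respect to the law of $I_0$. For vectors $v,v'$ with bounded norms and entries $o(\sqrt n)$,
$$\mathbb E[L_vL_{v'}]=\prod_i(1+v_iv_i'/n)=\exp\big(\langle v,v'\rangle_n+o(1)\big).$$
Put $\bar w=\mathbb E[w]$. By bounded convergence, $\|\bar w\|_n\to1$, and $\langle w,\bar w\rangle_n\to1$ in probability. Expanding the square gives
$$\mathbb E\big[(\mathbb E_w[L_{\lambda w}]-L_{\lambda\bar w})^2\big]\to e^{\lambda^2}-2e^{\lambda^2}+e^{\lambda^2}=0 .$$

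By Lindeberg's theorem, $\xi=n^{-1/2}\sum_i\bar w_i\chi_i$ converges in law to $N(0,1)$. Since $\frac1n\sum_i\bar w_i^2\chi_i^2\to1$ in probability, expanding the logarithm shows that $L_{\lambda\bar w}-e^{\lambda\xi-\lambda^2/2}\to0$ in probability. Both terms are bounded in $L^2$, the second by Hoeffding's lemma, so the convergence also holds in $L^1$. Consequently,
$$\Sigma=\mathbb E\big[\mathbb 1[I_0\in\mathcal F]\,g(\xi)\big]+o(1),\qquad g(y)=\sum_{|j|\le J}e^{j\ell y-j^2\ell^2/2}.$$

The function $g$ is even and increases with $|y|$. Therefore
$$\big(\mathbb 1[I_0\in\mathcal F]-\mathbb 1[|\xi|\le z]\big)\big(g(\xi)-g(z)\big)\ge0 .$$
Take expectations, and use $\liminf\mathbb P(I_0\in\mathcal F)\ge\gamma=\lim\mathbb P(|\xi|\le z)$. This gives
$$\liminf\Sigma\ge\int_{-z}^zg\,d\Phi .$$
The integral equals the left-hand side of (12), so it exceeds 1. This contradicts the upper bound. ∎
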